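# Tight Bounds for Positional Membership Queries in Non-Markovian Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a reward automaton with $L^*$ requires steering an agent so that it produces a prescribed trace. Topper, Atia, Trivedi, and Velasquez proved that deciding whether a positional policy can do so is **NP-complete**. We sharpen their theorem to quantitative upper and lower bounds. Let $k$ be the length of the trace, $s$ the number of unlabeled states, and $N$ the input size. We solve the problem deterministically in time $2^{O(s+k\log k)}N^{O(1)}$, for arbitrary stochastic dynamics and any number of actions and labeled states. The term $k\log k$ is optimal unless **FPT = W[1]**. This holds even for $s=0$, where the problem remains **NP-complete**. For fixed $k$, we use the recent subexponential algorithms for 3-SAT to reduce the dependence on $s$ to $2^{\delta s}$ for every $\delta>0$. The Satisfiability Hypothesis rules out $2^{O(s^{1-\delta})}$.

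## Introduction

Many tasks in planning and reinforcement learning (RL) reward a sequence of events rather than a single state. When the rewarded sequences are unknown, an automaton for them can be learned with $L^*$ (Angluin 1987). Each membership query then becomes a control problem, since the agent must produce a trace in order to see its reward. Graph search solves this problem if the agent has enough memory. Topper et al. (2022) showed that it is **NP-complete** if the agent must follow a positional policy, as a greedy Q-learner does.

Their theorem leaves open what a query costs and which features of the environment make it expensive. Their reduction uses a trace of three letters, and all but three of its states are *silent*, meaning that they contribute no letter. It therefore says nothing about environments in which most states are labeled. Even without silent states, enumerating policies costs $|A|^{|X|}$ and enumerating trajectories costs $|X|^k$, where $X$ is the state set, $A$ the action set, and $k$ the trace length.

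In this paper, we show that the superpolynomial part of the cost depends only on $k$ and the number $s$ of silent states. Our algorithm runs in time $2^{O(s+k\log k)}$ times a fixed polynomial. Our second contribution is a new hardness proof, which uses no silent states and matches the term $k\log k$. Finally, we classify every fixed trace as tractable or hard, and give nearly matching bounds in $s$ for the hard ones.

## Related Work

Membership queries for reward learning have been answered by repeated trials (Gaon and Brafman 2020), by an auxiliary RL problem (Xu et al. 2021), and by strategy synthesis in a known model (Rens et al. 2021). The closest work is (Topper et al. 2022), which introduced the positional problem. We know of no later improvement to its complexity result.

Under deterministic dynamics, a positional trajectory is a simple path that may close into a cycle. The problem then resembles regular simple path queries (Mendelzon and Wood 1995; Bagan, Bonifati, and Groz 2013), and short paths can be found by color coding (Alon, Yuster, and Zwick 1995). A stochastic trajectory can leave one state in many directions, so it need not have this shape. We handle this by combining color coding with a deletion procedure in the style of arc consistency (Mackworth 1977).

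Our treatment of silent states draws on directed Steiner networks (Feldman and Ruhl 2006). Lemma 2 is a variant of the cutwidth bound in (Feldmann and Marx 2016), which we prove using ears. Subset dynamic programming over ears appears in (Jabal Ameli et al. 2026). Those problems do not require the edges leaving a vertex to come from one action.

Lower bounds of the form $2^{\Omega(k\log k)}$ were developed under the Exponential Time Hypothesis (Lokshtanov, Marx, and Saurabh 2018), which recent preprints refute (OpenAI 2026; Claude 2026). We do not assume it. We follow the method of reducing Clique to instances with a logarithmic parameter, as in (Molter 2026) and (arXiv:2612.10657). Koana, Kumabe, and Nederlof (2026) used containers to obtain a subexponential algorithm for covering by sets of bounded size. Lemma 4 is a form of their result.

## Preliminaries

We use the model of (Topper et al. 2022). Logarithms are in base 2, and $[n]=\{1,\dots,n\}$.

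**Definition 1** (Non-Markovian Reward Decision Process)**.** *An NMRDP $M=(X,x_0,A,P,\mathsf{AP},L,R)$ has finite sets $X$, $A$, and $\mathsf{AP}$ of states, actions, and propositions. It starts in $x_0$ and moves from $x$ to $y$ under action $a$ with probability $P(x,a,y)$. Each state has a label $L(x)\in 2^{\mathsf{AP}}\cup\{\varepsilon\}$, and $R$ assigns rewards to histories.*

The reward plays no role below. Write $\mathrm{Post}(x,a)=\{y: P(x,a,y)>0\}$. A state is *silent* if its label is the empty string $\varepsilon$, and *visible* otherwise. Let $S$ and $V$ be the sets of silent and visible states, and let $s=|S|$. When a construction lists fewer than $|A|$ actions at a state, the remaining actions duplicate a listed one.

**Definition 2** (Witness)**.** *A positional policy is a map $\pi:X\to A$. Its graph $G_\pi$ has an edge $(x,y)$ whenever $y\in\mathrm{Post}(x,\pi(x))$. A witness for a trace $w$ is a walk $x_0,\dots,x_m$ in some $G_\pi$ with $L(x_0)\cdots L(x_m)=w$.*

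Thus we read a sequence as achievable by a policy when it has positive probability under that policy.

Our lower bounds use two assumptions. The first is **FPT ≠ W[1]**. Here, time $2^{o(k\log k)}$ means $2^{k\log k/g(k)}$ for some computable, nondecreasing, unbounded $g\ge1$. The second is the Satisfiability Hypothesis (SH), in the form that 3-SAT with $m$ clauses has no $2^{O(m^{1-\delta})}$-time algorithm for any $\delta\in(0,1)$ (Stearns and Hunt 1990; MIT Hardness Group et al. 2026). We also use two known results.

**Fact 1** (Fortune, Hopcroft, and Wyllie 1980)**.** *A 3-CNF formula with $m$ clauses can be transformed in polynomial time into a digraph with $O(m)$ vertices and distinct terminals $u_1,v_1,u_2,v_2$, such that the formula is satisfiable iff there are vertex-disjoint paths from $u_1$ to $v_1$ and from $u_2$ to $v_2$.*

The size bound holds because their construction uses one switch of constant size per literal occurrence.

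**Fact 2** (OpenAI 2026; Claude 2026)**.** *For every $\delta>0$, 3-SAT on $n$ variables can be decided deterministically in time $O(2^{\delta n})$.*

Fact 2 comes from recent preprints. Only part (d) of our theorem depends on it.

## Complexity

We first state the problem and the main result.

**Definition 3** (Positional Membership Query (PMQ) Problem)**.** *Given an NMRDP $M$ and a trace $w=\ell_1\cdots\ell_k\in(2^{\mathsf{AP}})^+$, of total size $N$, decide whether $w$ has a witness.*

**Theorem 1.**

*(a) PMQ can be decided, and a policy found, in deterministic time*
$$2^s(s+k)^{O(k)}N^{O(1)}\le 2^{O(s+k\log k)}N^{O(1)}.$$

*(b) PMQ is **NP-complete** when $s=0$. Unless **FPT = W[1]**, these instances cannot be decided in time $2^{o(k\log k)}N^{O(1)}$.*

*(c) Fix $w$. If $w$ is a power of one letter, PMQ is in **P**. Otherwise it is **NP-complete** and, under SH, cannot be decided in time $2^{O(s^{1-\delta})}N^{O(1)}$ for any $\delta\in(0,1)$.*

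*(d) For every fixed $k$ and $\delta>0$, PMQ can be decided deterministically in time $O(2^{\delta s}N^c)$, where $c$ is an absolute constant.*

The theorem of Topper et al. follows from either (b) or (c). Membership in **NP** holds throughout: guess $\pi$ and search the product of $G_\pi$ with the positions of $w$. We prove (b) and (c) here, and (a) and (d) in the next section.

**Definition 4** (Clique Problem)**.** *Given a simple undirected graph $G$ on $n$ vertices and an integer $t$, decide whether $G$ has $t$ pairwise adjacent vertices.*

Clique is **NP-complete**, and an algorithm with time $f(t)n^{O(1)}$ for computable $f$ implies **FPT = W[1]** (Downey and Fellows 1995). Our reduction names vertices by permutations. The actions at $d$ states can store a permutation of $[d]$, and a trace of length $O(d)$ can check all $\Theta(d\log d)$ bits of it.

*Proof of Theorem 1(b).* Assume that $2\le t\le n$ and that $G$ has an edge. Let $d$ be least with $d!\ge n$, and give the vertices $v$ distinct permutations $\sigma_v$ of $[d]$. Construct $M$ with four kinds of states, where $i,j\in[t]$ and $p,q\in[d]$.

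- A *selector* $b_{ij}$, for $i<j$, has label $\beta_{ij}$. It has one action for each ordered pair $(u,v)$ of adjacent vertices. This action moves uniformly to one of the $2d$ states $z_{i,q,\sigma_u(q)}$ and $z_{j,q,\sigma_v(q)}$ with $q\in[d]$.
- A *probe* $z_{i,q,p}$ has label $\zeta_{i,q}$ and moves to $r_{i,p}$.
- A *cell* $r_{i,p}$ has label $\rho$. It has one action for each $q\in[d]$, which moves to $y_q$.
- An *answer* $y_q$ has label $\eta_q$ and moves to a uniformly random selector.

Labels with different names are different letters, and no state is silent. Let $x_0=b_{12}$. The trace $w$ concatenates the blocks
$$\beta_{ij}\,\zeta_{h,q}\,\rho\,\eta_q\qquad(i<j,\ h\in\{i,j\},\ q\in[d]),$$
starting with a block for $(i,j)=(1,2)$. Its length is $k=4t(t-1)d$, and $\lceil\log k\rceil$ propositions suffice to encode the letters. Taking $|A|=n^2$, the construction runs in polynomial time and has $n\le N\le n^{O(1)}$. We claim that $G$ has a $t$-clique iff $w$ has a witness.

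($\implies$) Let $v_1,\dots,v_t$ be a clique. Set $\pi(b_{ij})=(v_i,v_j)$ and $\pi(r_{i,p})=\sigma_{v_i}^{-1}(p)$. The block indexed by $(i,j,h,q)$ is produced by the walk $b_{ij},z_{h,q,p},r_{h,p},y_q$ with $p=\sigma_{v_h}(q)$. Every answer leads to every selector, so these walks concatenate.

($\impliedby$) Let $\pi$ admit a witness, and define $f_i:[d]\to[d]$ by $f_i(p)=\pi(r_{i,p})$. Fix $i<j$ and let $\pi(b_{ij})=(u,v)$. The block indexed by $(i,j,i,q)$ must start at $b_{ij}$, whose only successor labeled $\zeta_{i,q}$ is $z_{i,q,\sigma_u(q)}$. The block therefore ends at the answer with index $f_i(\sigma_u(q))$, and this index must be $q$. Hence $f_i=\sigma_u^{-1}$. In the same way, $f_j=\sigma_v^{-1}$.

Each $f_i$ thus equals $\sigma_{v_i}^{-1}$ for a unique vertex $v_i$, and $\pi(b_{ij})=(v_i,v_j)$ for all $i<j$. These vertices form a clique. This proves the claim, and with it **NP**-hardness.

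It remains to bound $k\log k$. We have $2\le d\le n$ and $(d-1)!<n$, so $d^d\le(d!)^2\le n^4$. Since $k\le4t^2d$,
$$k\log k\le 4t^2\log(8t^2)\,d\log d\le B(t)\log n,\qquad B(t)=16t^2\log(8t^2).$$
Suppose that PMQ with $s=0$ can be decided in time $2^{k\log k/g(k)}N^{O(1)}$. If $g(k)\ge B(t)$, the first factor is at most $n$. Otherwise $k$ is bounded by a computable function of $t$. In both cases Clique is decided in time $f(t)n^{O(1)}$, so **FPT = W[1]**. □

The hardness argument for (c) adapts the disjoint-paths reduction of Topper et al.

*Proof of Theorem 1(c).* First let $w=\ell^k$. Graph search decides whether some trajectory has trace $w$ when actions are unrestricted. We show that a witness then exists. Take a shortest such trajectory. If it repeats no state, it is a witness. Otherwise let $x_i=x_j$ with $i<j$ and $j$ least. The cycle $x_i,\dots,x_{j-1}$ contains a visible state, since it could otherwise be deleted. The states $x_0,\dots,x_{j-1}$ are distinct, so some $G_\pi$ contains the walk that follows them and repeats the cycle forever. This walk emits $\ell$ infinitely often and emits no other letter. One of its prefixes is a witness.

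Now suppose that $\ell_i\ne\ell_{i+1}$ for some $i$, and take the digraph of Fact 1. Label $v_1$ by $\ell_i$ and $v_2$ by $\ell_{i+1}$, and make its other vertices silent. Add a silent absorbing state, and modify the edges as follows.

- Replace the edges leaving $v_1$ by one edge to $u_2$.
- Replace the edges leaving $v_2$ by a fresh path that spells $\ell_{i+2}\cdots\ell_k$ and enters the absorbing state.
- Add a fresh initial path that spells $\ell_1\cdots\ell_{i-1}$ and enters $u_1$. If $i=1$, start at $u_1$.
- Send every vertex without an outgoing edge to the absorbing state.

Each edge is a deterministic action. Two disjoint paths then give a witness. Conversely, a witness must pass through silent states from $u_1$ to $v_1$, and then from $u_2$ to $v_2$. Since $G_\pi$ has out-degree one, these two pieces would end at the same visible state if they met. They are therefore disjoint. As $s=O(m)$, both lower bounds follow. □

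## Methodology

We answer a query in two stages. The first removes the visible states and leaves instances of the following problem.

**Definition 5** (Silent Routing Problem)**.** *An instance has a set $S$ of $s$ states, a disjoint set $T$ of at most $k$ sinks, sets $\Gamma(x,a)\subseteq S\cup T$ for $x\in S$ and $a\in A$, and a set $D_0\subseteq S\times T$ of at most $k$ demands. A map $\pi:S\to A$ is a solution if, for every $(u,\tau)\in D_0$, there is a walk from $u$ to $\tau$ using edges $(x,y)$ with $y\in\Gamma(x,\pi(x))$.*

We may assume that $x_0$ is visible. Otherwise we add a visible initial state leading to $x_0$ and prepend its label to $w$.

We color visible states with the hash family of Fredman, Komlós, and Szemerédi (1984). Identify $V$ with $[|V|]$, and choose a prime $p$ with $|V|<p\le2|V|$. Let $\Phi$ consist of the maps
$$y\mapsto(\lambda y\bmod p)\bmod k^2,\qquad \lambda\in[p-1].$$
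Two distinct states collide under at most $2(p-1)/k^2$ of these maps. By a union bound, every set of at most $k$ states is colored injectively by some map in $\Phi$.

**Definition 6** (Template)**.** *A template consists of a map $\varphi\in\Phi$, colors $c_1,\dots,c_k$, and entries $e_1,\dots,e_{k-1}\in S\cup\{\bot\}$. It defines the sets*
$$V_i=\{y\in V:\varphi(y)=c_i,\ L(y)=\ell_i\}.$$

The entry $e_i$ guesses the silent state that immediately follows the $i$th visible state. The value $\bot$ means that the next state is visible. There are at most $2|V|k^{2k}(s+1)^k$ templates.

**Definition 7** (Stable Set)**.** *Fix a template and a set $Y\subseteq V$. An action $a$ supports a state $y$ in $Y$ if the following hold for every $i<k$ with $y\in V_i$:*

- *if $e_i\in S$, then $e_i\in\mathrm{Post}(y,a)$;*
- *if $e_i=\bot$, then $\mathrm{Post}(y,a)\cap V_{i+1}\cap Y\neq\emptyset$.*

*The set $Y$ is stable if each of its states is supported in $Y$ by some action.*

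A single action must serve every position at which $y$ could occur. A trajectory can therefore revisit $y$ without conflict. We never require two positions of the same color to use the same state, and this freedom makes stable sets easy to compute.

Support is preserved when $Y$ grows. Starting from $V$ and repeatedly deleting unsupported states therefore never deletes a member of a stable set. This process computes the largest stable set $Y^*$ in polynomial time.

We discard the template unless $x_0\in V_1\cap Y^*$. Otherwise, its routing instance has a sink $\tau_i$ and a demand $(e_i,\tau_i)$ for each $i$ with $e_i\ne\bot$, and
$$\Gamma(x,a)=\bigl(\mathrm{Post}(x,a)\cap S\bigr)\cup\{\tau_i:\mathrm{Post}(x,a)\cap V_{i+1}\cap Y^*\ne\emptyset\}.$$

**Algorithm 1: Positional Membership Query**

```
Function PMQ(M, w):
  for each template do
    Y ← V
    while some y in Y has no supporting action do
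      remove y from Y
    if x0 ∈ V1 ∩ Y and the routing instance has a solution π then
      extend π by a supporting action at each state of Y
      extend π arbitrarily to the remaining states
      return π
  return None
```

**Lemma 1.** *Algorithm 1 returns a policy iff $w$ has a witness. Any returned policy admits a witness.*

*Proof.* ($\implies$) Let $\pi$ be returned, let $i<k$, and let $y\in V_i\cap Y^*$. If $e_i=\bot$, then $G_\pi$ has an edge from $y$ into $V_{i+1}\cap Y^*$. Otherwise it has an edge from $y$ to $e_i$, and the route for $(e_i,\tau_i)$ continues through silent states into $V_{i+1}\cap Y^*$. Starting at $x_0$ and concatenating these walks gives trace $w$.

($\impliedby$) Take a witness under a policy $\pi$. Let $y_1,\dots,y_k$ be its visible states in order, with repetitions, and let $Y=\{y_1,\dots,y_k\}$. Choose $\varphi$ injective on $Y$, set $c_i=\varphi(y_i)$, and read the entries $e_i$ from the witness. Then $V_i\cap Y=\{y_i\}$ for every $i$. It follows that $\pi(y)$ supports $y$ in $Y$ for each $y\in Y$. Thus $Y\subseteq Y^*$ and the template is kept. The silent pieces of the witness show that $\pi|_S$ solves its routing instance. □

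The second stage solves Silent Routing. Tracking the visited states of each route separately would cost $2^{ks}$. We instead process each state once, in an order that breaks every route into few pieces. A *$U$-run* of a walk is a maximal nonempty block of consecutive positions whose vertices lie in $U$.

**Lemma 2.** *The vertices of any finite digraph can be ordered $v_1,\dots,v_n$ with the following property. Whenever $v$ is reachable from $u$, some walk from $u$ to $v$ has at most three $\{v_{j+1},\dots,v_n\}$-runs for every $j$.*

*Proof.* Suppose first that the digraph is strongly connected. Place any vertex $r$ first, as a block of its own. While unplaced vertices remain, choose an edge from a placed vertex to an unplaced vertex $z$, and a shortest path from $z$ to the placed set. Append the unplaced vertices of this path, in path order, as a new block.

Every vertex other than $r$ has an earlier in-neighbor. Hence there is a path from $r$ to $v$ with increasing indices. There is also a path from $u$ to $r$ that repeatedly follows its current block to the end and then steps into an earlier block. This path visits blocks in decreasing order and increases within each block.

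Fix $j$. Mark a vertex $1$ if its index exceeds $j$, and $0$ otherwise. At most one block has both marks. The marks along the path from $u$ to $r$ therefore lie in $1^*0^*1^*0^*$, and those from $r$ to $v$ lie in $0^*1^*$. The concatenated walk, which does not depend on $j$, has marks in $1^*0^*1^*0^*1^*$.

In a general digraph, order the strong components topologically, and order each component as above. Take a path from $u$ to $v$, and replace its part in each component by the walk just constructed. At most one component has both marks. Earlier components are marked $0$ and later ones are marked $1$. The marks of the whole walk thus lie in $0^*1^*0^*1^*0^*1^*$. □

**Lemma 3.** *Silent Routing can be solved in time $2^s(s+k)^{O(k)}$ times a polynomial in its input size.*

*Proof.* A *configuration* is a pair $(U,D)$, where $U\subseteq S$ and $D$ is a set of at most $3k$ pairs from $S\times(S\cup T)$. For $x\in U$, allow a move from $(U,D)$ to $(U\setminus\{x\},D')$ if some action $a$ has the following property: every pair in $D$ is joined by a directed walk in the edge set
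$$D'\cup\bigl(\{x\}\times\Gamma(x,a)\bigr).$$
We claim that $(\emptyset,\emptyset)$ is reachable from $(S,D_0)$ iff the instance has a solution.

($\implies$) A sequence of moves removes each state exactly once. Let $\pi(x)$ be the action used to remove $x$. Backward induction from the empty set of pairs shows that every pair in every configuration of the sequence is joined by a walk under $\pi$. This includes the pairs of $D_0$.

($\impliedby$) Given a solution $\pi$, apply Lemma 2 to the digraph it induces on $S$. For each demand $(u,\tau)$, choose a state $v$ reachable from $u$ with $\tau\in\Gamma(v,\pi(v))$. Take the walk from $u$ to $v$ given by the lemma, and append $\tau$.

Let $U_j=\{v_{j+1},\dots,v_s\}$. For each $U_j$-run of each chosen walk, put into $D_j$ the pair consisting of the first vertex of the run and the vertex immediately after the run. For $j=0$ this gives the original demands. Moreover, $|D_j|\le3k$ and $D_s=\emptyset$.

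Every $U_{j-1}$-run splits into $U_j$-runs and occurrences of $v_j$. Its pair is therefore joined using pairs of $D_j$ and edges leaving $v_j$ under $\pi(v_j)$. Hence there is a move from $(U_{j-1},D_{j-1})$ to $(U_j,D_j)$ for every $j$, which proves the claim.

There are $2^s(s+k)^{O(k)}$ configurations. Each has $(s+k)^{O(k)}$ candidate moves, and a move can be tested in polynomial time. Graph search completes the proof. □

*Proof of Theorem 1(a).* Run Algorithm 1, solving each routing instance by Lemma 3. Correctness is Lemma 1. Multiplying the cost by the number of templates gives the first bound. The second follows from $(s+k)^k=k^k(1+s/k)^k\le k^ke^s$. □

Parts (a) and (b) locate the trace length at which queries cease to be tractable.

**Corollary 1.** *PMQ is solvable in polynomial time when $s=O(\log N)$ and $k=O(\log N/\log\log N)$. Unless **FPT = W[1]**, this fails for $s=0$ and $k\le g(N)\log N/\log\log N$, for every computable, nondecreasing, unbounded $g$.*

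*Proof.* The first statement follows from (a). In the proof of (b), $d\log d\le4\log n$ and $N\ge n$. Hence $k\le Ct^2\log N/\log\log N$ for an absolute constant $C$. If $g(n)\ge Ct^2$, the supposed polynomial-time algorithm decides the Clique instance. Otherwise $n$ is bounded by a computable function of $t$, and we use exhaustive search. □

If episodes have bounded length, the number of silent states does not matter.

**Corollary 2.** *Whether $w$ has a witness with at most $h$ positions can be decided in time $2^{O(h\log h)}N^{O(1)}$. Time $2^{o(h\log h)}N^{O(1)}$ is impossible unless **FPT = W[1]**.*

*Proof.* Relabel all silent states with one fresh letter. Apply (a) to each of the at most $2^{h+1}$ traces of length at most $h$ obtained by inserting this letter into $w$. The lower bound is (b) with $h=k$. □

For fixed $k$, we replace Lemma 3 by a reduction to exact cover. The next lemma and the use of containers to prove it should be credited to Koana, Kumabe, and Nederlof (2026). We give a proof of the deterministic form that we need.

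**Lemma 4.** *Fix $q$ and $\delta>0$. Given a family $\mathcal F$ of $q$-element subsets of an $n$-element universe, one can decide in time $O(2^{\delta n})$ whether some subfamily partitions the universe.*

*Proof.* Give the $i$th set of $\mathcal F$ weight $2^i$. A *packing* is a subfamily of disjoint sets. Call it *canonical* if it is the lightest packing with its union. A canonical packing is determined by its union. Each of its subfamilies is also canonical, since a lighter replacement would make the whole packing lighter.

Choose a rational $\alpha\in(0,1/(2q))$ with $H(q\alpha)\le\delta/3$, where $H$ is binary entropy. We may assume $n\ge1/\alpha$. Set $b=\lfloor\alpha n\rfloor$ and $K=2^{\lceil2/\alpha\rceil}$, so that $K^b\ge2^n$. Let $\mathcal I$ be the collection of canonical packings with at most $b$ sets. Their unions have at most $q\alpha n$ elements, so
$$|\mathcal I|\le2^{H(q\alpha)n}\le\min(2^{\delta n/3},2^n).$$
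Dynamic programming over all subsets of that size lists $\mathcal I$ in time $2^{\delta n/3}n^{O(1)}$.

For $F\in\mathcal I$, let $\mathcal I(F)=\{I\in\mathcal I:F\subseteq I\}$. The *container* $C(F)$ consists of the sets that belong to at least $|\mathcal I(F)|/K$ members of $\mathcal I(F)$. Then $F\subseteq C(F)$, and double counting gives $|C(F)|\le Kb$.

If a partition exists, the canonical partition $F^*$ lies in some container. To see this, start from $F=\emptyset$. While $F^*\not\subseteq C(F)$ and $|F|<b$, add to $F$ a set of $F^*\setminus C(F)$. Each step keeps $F$ in $\mathcal I$ and divides $|\mathcal I(F)|$ by more than $K$. After $b$ steps we would have $|\mathcal I(F)|<1$, although $F\in\mathcal I(F)$. The process therefore stops earlier, with $F^*\subseteq C(F)$.

All containers can be computed in time $|\mathcal I|^2n^{O(1)}$. For each container, introduce one Boolean variable per set, and require every element to be covered exactly once. These constraints have at most $qKb=O(n)$ variable occurrences. They therefore have a circuit of size $O(n)$, and hence a 3-CNF encoding of size $O(n)$. Fact 2 decides each encoding in time $O(2^{\delta n/3})$. The total time is $2^{2\delta n/3}n^{O(1)}=O(2^{\delta n})$. □

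*Proof of Theorem 1(d).* Consider a routing instance with demands $(u_1,\tau_1),\dots,(u_r,\tau_r)$, where $r\le k$. Let $Z_i=(S\setminus\{u_i\})\cup\{\tau_i\}$. We claim that $\pi$ satisfies demand $i$ iff there is a bijection $f_i:S\to Z_i$ with
$$f_i(x)\in\Gamma(x,\pi(x))\cup\{x\}\quad\text{for all }x\in S.$$
Given a simple path from $u_i$ to $\tau_i$, let $f_i$ be the successor map on the path and the identity elsewhere. Conversely, iterate $f_i$ from $u_i$. The map is injective and $u_i$ is outside its image, so no state repeats. Each step is thus an edge under $\pi$, and the iteration ends at $\tau_i$.

Form the universe $(S\times\{0\})\cup\bigcup_{i=1}^r(Z_i\times\{i\})$, which has $(r+1)s$ elements. For $x\in S$ and $z_i\in Z_i$, include the set
$$\{(x,0),(z_1,1),\dots,(z_r,r)\}$$
whenever some action $a$ has $z_i\in\Gamma(x,a)\cup\{x\}$ for all $i$. A partition selects one such set for each $x$, and so yields a policy together with bijections $f_1,\dots,f_r$. Every policy with such bijections yields a partition.

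Lemma 4, applied with exponent $\delta/(2k+2)$, decides whether a partition exists in time $O(2^{\delta s/2})$. Enumerating the templates and building the families contributes a factor $(s+k)^{O(k)}N^c$, with $c$ absolute. For fixed $k$, this factor is $O(2^{\delta s/2}N^c)$. Lemma 1 completes the proof. □

## Conclusion

Positional membership queries were known to be **NP-complete**. We showed that they are fixed-parameter tractable in the trace length and the number of silent states together, and that neither parameter suffices alone unless **P = NP**. The optimal dependence on the trace length is $2^{\Theta(k\log k)}$ unless **FPT = W[1]**. For each fixed hard trace, the dependence on silent states is subexponential but, under SH, not $2^{O(s^{1-\delta})}$.

Two questions remain. The bounds in (a) and (d) come from different routing algorithms, and we do not know whether time $2^{o(s)+O(k\log k)}N^{O(1)}$ is possible. Also, the reduction in (b) uses $O(\log k)$ propositions, and we do not know whether the same lower bound holds over a fixed alphabet.
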